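# When does the Graph Really Matter?

Claude

*Autonomous unpublished manuscript*

## Abstract

Changing one parameter of a belief network moves the log-odds of a query by no more than it moves the log-odds of that parameter. This bound, due to Chan and Darwiche, ignores the network graph. We determine how much the graph can improve it, in the worst case over all unspecified numbers. For one parameter outside the query variable's own table, we give the best possible bound on every graph: a relevant parameter has one of four types, found in linear time, and each type has its own formula. For changes to many tables, when only the size of each change is known, the graph is of no help beyond discarding irrelevant tables. For every graph and evidence, a single network comes arbitrarily close to the additive bound for all unobserved variables at once. Suppose, finally, that one parameter changes in each of several relevant tables of unobserved variables, and that its value is known but its row is not. The graph can then lower the first-order bound by at most a factor of two, and finding the exact gain is NP-hard.

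## 1 Introduction

A knowledge engineer usually settles the graph of a belief network before its numbers, and would like to know early on which numbers deserve care. Chan and Darwiche [3] gave an answer that holds for all networks: the log-odds change in a query is at most the log-odds change in the parameter that caused it. They showed that the bound is tight on a network with three nodes. They also remarked that a specific topology may tolerate larger changes than the bound suggests, without saying which topologies do, or by how much.

**Example 1.1** *Consider the fire network of [3], with edges tampering → alarm ← fire, fire → smoke, and alarm → leaving → report. Under evidence $\mathbf e = report, \overline{smoke}$, the probability of tampering is .50.*[^1] *The parameters $Pr(report\mid\overline{leaving})$ and $Pr(smoke\mid\overline{fire})$ both equal .01. If either one is doubled, the bound of [3] places the query in $[.33,.67]$. For the first parameter, knowing the graph and evidence hardly narrows this interval. For the second, it narrows it to $[.497,.503]$.*

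One may hope for much larger gains when many parameters change together. The general bound is then a sum with one term per conditional probability table (CPT). It seems unlikely that every table of a large, irregular graph could exert its full influence on the same query at the same time. We show that it can. There are three main results:

- Theorem 3.1 gives the best bound for one parameter outside the CPT of the query variable. It covers every graph, every evidence, and all current values of the parameter and query in $(0,1)$.

- Theorem 4.1 shows that the sum over the relevant CPTs is, on every graph, the best bound that uses only the size of the change to each CPT. One network proves this for all query variables at once.

- Theorems 4.2 and 4.3 assume that the values of the changed parameters are known, but not their rows. The first gives a simultaneous lower bound on their sensitivities, within a factor of two of the general bound for unobserved variables. The second shows that the exact optimum is NP-hard to compute.

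Several uses of the graph are already known. It identifies the CPTs that cannot affect a query [6, 8, 14], and sometimes the direction of an effect [2]. Meek [10] showed that one network can exhibit all dependences that d-separation permits, with no guarantee on their strength. The additive bound follows from the distance measure of [5]. That distance is exactly additive over CPTs with disjoint families [4], but it is a worst case over all events and does not concern a given query and evidence.

The closest work is by Renooij and van der Gaag [11]. They sharpened the bound of [3] for queries that are linear in the parameter, and named the relation between sensitivity functions and graph structure as a subject for further study. Their linear bound is one of our four cases. Their later improvements use numbers obtained by inference [12] or concern naive Bayes networks [13]. The upper bounds in our other cases are elementary. Our contribution is the set of matching constructions, which shows that no further improvement exists on any graph. The constructions for one parameter adapt the active-path method of Geiger, Verma and Pearl [8]. We also use the familiar device of writing probabilities as powers of a small number [9].

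Section 2 defines the four types of parameters. Section 3 treats a single change, and Section 4 simultaneous changes. Section 5 concludes, and Appendix A contains the proofs.

[^1]: Upper-case letters are variables and lower-case letters their values, with bold face for sets. The event $X\ne x$ is written $\overline x$. The parents of $X$ are $\mathbf U$, and $\theta_{x|\mathbf u}$ is the parameter for $Pr(x\mid\mathbf u)$. A *row* of a CPT is the distribution it gives for one parent instantiation. Primes denote quantities after a change.

## 2 What the graph reveals about a parameter

Fix a directed acyclic graph $G$ whose variables have finitely many values, at least two each. Fix evidence $\mathbf e$ and a value $y$ of a variable $Y\notin\mathbf E$. A *network on $G$* is any choice of CPTs with $Pr(y,\mathbf e)>0$ and $Pr(\overline y,\mathbf e)>0$.[^2] We write $q=Pr(y\mid\mathbf e)$ and $O=q/(1-q)$.

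Suppose that a parameter $\tau=\theta_{x|\mathbf u}$ moves from $p$ to $p'$, both in $(0,1)$, and that the rest of its row is rescaled proportionally. The parameter is multiplied by $a$ and the rest of the row by $b$, where
$$a=\frac{p'}{p},\qquad b=\frac{1-p'}{1-p}.$$
For $w\in\{y,\overline y\}$, let $\alpha_w=Pr(x,\mathbf u\mid w,\mathbf e)$ and $\beta_w=Pr(\overline x,\mathbf u\mid w,\mathbf e)$. Then
$$\frac{Pr'(w,\mathbf e)}{Pr(w,\mathbf e)}=a\alpha_w+b\beta_w+(1-\alpha_w-\beta_w).\tag{1}$$
Since 1 lies between $a$ and $b$, this gives the bound of [3]:
$$|\ln O'-\ln O|\le|\ln a-\ln b|.\tag{2}$$
For infinitesimal changes, we define the *sensitivity* of the query to the parameter as
$$s=\frac{\partial\ln O}{\partial\ln(\tau/(1-\tau))}=\big[(1-\tau)\alpha_y-\tau\beta_y\big]-\big[(1-\tau)\alpha_{\overline y}-\tau\beta_{\overline y}\big].\tag{3}$$
The derivative bound of [3] is the statement $|s|\le1$.

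We now prune $G$ in the standard way [7]. Keep only $\mathbf E\cup\{Y\}$ and its ancestors, delete all edges leaving $\mathbf E$, and call the result $G^*$. Let $\mathbf R=\mathbf R(Y)$ be the connected component of $Y$ in $G^*$. Its variables are called *requisite*. The probability $Pr(w,\mathbf e)$ is a product of one factor per component, and only the factor of $\mathbf R$ depends on $w$. Hence $\theta_{x|\mathbf u}$ cannot affect the query unless $X\in\mathbf R$ and $\mathbf u$ is compatible with $\mathbf e$.

Each requisite variable $X\neq Y$, and with it each of its parameters, has exactly one of the following types:

OBSERVED: $X\in\mathbf E$.

PREDICTIVE: $X$ is unobserved and has no observed descendant.

SCREENED: $X$ is unobserved and has an observed descendant. Moreover, either $Y\in\mathbf U$, or $\mathbf U\cup\mathbf E$ d-separates $X$ from $Y$.

EXPOSED: $X$ is unobserved, has an observed descendant, and is not screened.

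Let $H$ be $G^*$ without the edges leaving $\mathbf U$. For a variable $X$ with an observed descendant, the d-separation above holds exactly when $X$ and $Y$ are disconnected in $H$ [7, Chapter 4]. The type of a given variable can therefore be found in linear time.

[^2]: Our constructions contain zeros. By continuity, these can be replaced by small positive numbers, at the price of an arbitrarily small change in $q$ and in the effect achieved.

## 3 The best bound for a single parameter change

The next theorem shows that the graph contributes nothing to the bound beyond the type of the parameter.

**Theorem 3.1** *Let $X\ne Y$ be requisite, let $\mathbf u$ be compatible with $\mathbf e$, and fix $p,p',q\in(0,1)$ with $p'\neq p$. Consider all networks on $G$ with $\theta_{x|\mathbf u}=p$ and $Pr(y\mid\mathbf e)=q$, and change the parameter to $p'$. If $X$ is not predictive, then*
$$\sup|\ln O'-\ln O|=\begin{cases}|\ln a-\ln b| & \text{if $X$ is exposed,}\\ \max\{|\ln a|,|\ln b|\} & \text{if $X$ is screened,}\\ |\ln a| & \text{if $X$ is observed to be $x$,}\\ |\ln b| & \text{if $X$ is observed to have another value.}\end{cases}$$
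*When $Y\notin\mathbf U$, the supremum is approached both by increases and by decreases of the query. If $X$ is predictive, the possible values of $(q'-q)/(p'-p)$ form exactly the interval*
$$\left[-\min\Big\{\frac{1-q}{p},\frac{q}{1-p}\Big\},\ \min\Big\{\frac qp,\frac{1-q}{1-p}\Big\}\right].$$

That this interval bounds a linear query was shown in [11].[^3] Letting $p'\to p$ in the other four cases bounds $|s|$ by
$$1,\qquad\max\{p,1-p\},\qquad 1-p,\qquad p,\tag{4}$$
respectively. We draw three conclusions.

- Distance from the query gives no protection. An exposed parameter can approach the bound of [3] however far it is from $Y$, and even if all variables are binary.

- Screening saves at most a factor of two. The saving is greatest for moderate parameters and vanishes for extreme ones.

- The warning in [3] about extreme parameters does not apply to all of them. A small parameter of an observed variable has small sensitivity unless it belongs to the value that was observed.

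**Example 3.1** *In Example 1.1, fire is exposed, alarm and leaving are screened, and smoke and report are observed. Suppose that a parameter of leaving had the value .4 and were raised to .6. Inequality 2 would place the query in about $[.31,.69]$. Theorem 3.1 gives $[.40,.60]$, and no narrower interval is valid for all networks on this graph.*

[^3]: The theorem leaves out $X=Y$. If $Y$ has an observed descendant, Inequality 2 is again the best bound: use the first construction for exposed parameters with a path of length zero. If it has none, the predictive interval is still valid, but the direction of the effect is known in advance.

## 4 Changes that all matter at once

Suppose now that several CPTs change, keeping their zeros. Following [5], we measure the change to the CPT of $X$ by
$$d_X=\ln\max\frac{\theta'}{\theta}-\ln\min\frac{\theta'}{\theta},$$
where $\theta$ ranges over its nonzero entries. If one parameter changes, $d_X$ is its log-odds change. Each term in the factor of $\mathbf R$ contains one entry from each requisite CPT, so
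$$|\ln O'-\ln O|\le\sum_{X\in\mathbf R(Y)}d_X.\tag{5}$$

The constructions behind Theorem 3.1 devote the whole network to one parameter, and cannot simply be superimposed. Nevertheless, no graph admits a better bound in terms of the $d_X$.

**Theorem 4.1** *Fix $G$ and $\mathbf e$, a value $y$ for each unobserved variable $Y$, and a number $\delta_X\ge0$ for each variable $X$. For every $\eta>0$ there are a network on $G$ and a change to one parameter in each CPT, with $d_X=\delta_X$, such that*
$$\ln O'(y\mid\mathbf e)-\ln O(y\mid\mathbf e)\ \ge\sum_{X\in\mathbf R(Y)}\delta_X-\eta$$
*for all unobserved $Y$ at once. If the inequality is required for just one $Y$, and this $Y$ has an observed descendant, then $Pr(y\mid\mathbf e)$ can be given any prescribed value in $(0,1)$.*

The network uses two values per variable, and all its CPTs are noisy conjunctions. In particular it is monotone, unlike the equality gate in the tight example of [3].

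**Example 4.1** *On the chain $Y\to Z\to F$ with evidence $f$, take*
$$\theta_y=\theta_{z|y}=\theta_{f|z}=.01,\qquad\theta_{z|\overline y}=0,\qquad\theta_{f|\overline z}=10^{-6}.$$
*Then $Pr(y\mid f)=.505$. Doubling the first three parameters raises it to .891. The odds are multiplied by 8.02, where Inequality 5 allows 8.25.*

The changed parameters in Theorem 4.1 are small, and Theorem 3.1 shows that in general they have to be. It remains possible that moderate parameters interfere with each other, so that only a few can be influential together. The next result rules this out.

**Theorem 4.2** *Fix $G$, $\mathbf e$, $y$, and a number $p_X\in(0,1)$ for each $X\in\mathbf R$. For every $\eta>0$ there is a network on $G$, using two values per variable, in which the CPT of each $X\in\mathbf R$ has a parameter of value $p_X$ whose sensitivity satisfies*
$$|s_X|\ge1-p_X-\eta.$$
*If $X$ is observed, this is a parameter for its observed value. If $Y$ has an observed descendant, then $Pr(y\mid\mathbf e)\in(0,1)$ can be prescribed in place of $p_Y$, with $|s_Y|\ge1-\eta$.*

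The two parameters of a binary row have opposite sensitivities. For unobserved $X$ we may therefore apply the theorem to the smaller of $p_X$ and $1-p_X$, which gives
$$|s_X|\ge\max\{p_X,1-p_X\}-\eta\ge\tfrac12-\eta.$$
These lower bounds match the bounds in (4) for screened and observed variables. Hence, for any set of such variables, the best bound on $\sum|s_X|$ is exactly the sum of their individual best bounds, when the values of the parameters are known and their rows are not.

For other variables, a gap of at most two remains. To study it, let $\mathbf S\subseteq\mathbf R$. Define $B(\mathbf S)$ as the supremum of $\sum_{X\in\mathbf S}|s_X|$ over all networks on $G$ and all choices of one parameter of value $1/2$ in the CPT of each $X\in\mathbf S$. Theorem 4.2 and the bound $|s|\le1$ give
$$|\mathbf S|/2\le B(\mathbf S)\le|\mathbf S|.$$

**Theorem 4.3** *There is a constant $c>1$ such that approximating $B(\mathbf S)$ within a factor $c$ is NP-hard, given $G$, $\mathbf e$, $y$ and $\mathbf S$. This holds even if all variables are binary and have at most four parents.*

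So the efficient classification of Section 3 has no exact counterpart for several parameters with known values, unless P = NP.

## 5 Conclusion

We have measured how far knowledge of the graph can improve the sensitivity bounds of Chan and Darwiche. For one parameter outside the query's CPT, the answer depends only on which of four types it has. For many CPTs with changes of known size, the graph only removes the irrelevant terms from the sum. Knowing the values of the changed parameters as well gains at most a factor of two in the first-order bound for unobserved variables.

These are worst-case results. The constructions may use rare evidence and extreme values for the unspecified parameters. In Section 4, queries without observed descendants may also have extreme probabilities. A particular network can therefore be far more robust than our bounds, but a proof of this must use information about its numbers. We leave open whether $B(\mathbf S)$ can be efficiently approximated within a constant factor smaller than two.

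## A Proofs

Every construction uses at most two values of each variable. A CPT ignores any parent not mentioned in its description, and rows containing unused values are filled arbitrarily.

**Theorem 3.1**

*Upper bounds.* Let $\rho_w$ be the left side of Equation 1, so that $O'/O=\rho_y/\rho_{\overline y}$. The exposed case is Inequality 2.

If $X$ is observed to be $x$, then $\beta_w=0$, and both $\rho_w$ lie between 1 and $a$. If it is observed to have another value, both lie between 1 and $b$.

Let $X$ be screened. If $Y\in\mathbf U$, then $\mathbf u$ contradicts $y$ or $\overline y$. One $\rho_w$ is then 1, and the other lies between $a$ and $b$. If $Y\notin\mathbf U$, we may assume $Pr(\mathbf u,\mathbf e)>0$. Put $t=Pr(x\mid\mathbf u,\mathbf e)$ and $c=ta+(1-t)b$. By d-separation,
$$\rho_w=1+(c-1)\,Pr(\mathbf u\mid w,\mathbf e).$$
Both $\rho_w$ thus lie between 1 and $c$, and $c$ lies between $a$ and $b$.

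*Predictive parameters.* Here $Pr(\mathbf e)$ does not depend on $\tau$, so the query is linear in $\tau$, say with slope $D$. Its values at $\tau=1$ and $\tau=0$ are $q+(1-p)D$ and $q-pD$. Both lie in $[0,1]$ exactly when $D$ is in the stated interval.

Conversely, take such a $D$. Since $X$ is requisite, there is a directed path from $X$ to $Y$. It contains no member of $\mathbf E\cup\mathbf U$. Make all variables off the path constant, in agreement with $\mathbf e$ and $\mathbf u$. Copy the indicator of $x$ along the path, and let $Y=y$ have probability $q+(1-p)D$ when the indicator is 1 and $q-pD$ when it is 0.

*Wiring a path.* Paths that are not called directed may follow edges either way. A *collider* of a path is a node with two incoming edges on it, and a *source* is a node with none. The following lemma is a form of the path-shortening argument of [8].

**Lemma A.1** *Let $\pi$ have the fewest colliders among all paths between two given nodes of a directed acyclic graph. Then (i) no directed path leads from a collider of $\pi$ to another node of $\pi$, and (ii) directed paths from two different colliders of $\pi$ never meet.*

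For (i), suppose that such a path leaves the collider $C$ and first returns to $\pi$ at $V$. Use it to replace the section of $\pi$ between $C$ and $V$. Then $C$ ceases to be a collider, and only $V$ can become a new one. If $V$ does, the old section began with an edge leaving $V$. By acyclicity that section was not directed, so it had an interior collider, which is also lost. In both cases the number of colliders drops, a contradiction.

For (ii), suppose that directed paths from $C$ and $C'$ meet, and let $V$ be the first node of the one that lies on the other. By (i), they touch $\pi$ only at $C$ and $C'$. Replacing the section between $C$ and $C'$ by the two paths to $V$ removes at least two colliders and adds one. This proves the lemma.

Now let $\mathbf Z$ be a set of childless nodes containing neither end of $\pi$. Suppose that every node has a directed path, possibly of length zero, to $\mathbf Z$ or to an end of $\pi$. Choose such a path for each collider and call it a *tail*. By the lemma, the tails end in $\mathbf Z$, are disjoint, and meet $\pi$ only at their own colliders. We call $\pi$ with its tails the *skeleton*. In our uses $\mathbf Z\subseteq\mathbf E\cup\mathbf U$, and we *wire* the skeleton as follows, except where stated otherwise:

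- The sources draw independent bits. Every other non-collider of $\pi$ copies the bit of its parent on $\pi$.
- Each collider tests whether its two parents on $\pi$ carry equal bits. The outcome is copied along its tail, whose last node agrees with $\mathbf e$ or $\mathbf u$ exactly when the test succeeds.
- Variables off the skeleton are constant, in agreement with $\mathbf e$ and $\mathbf u$.

*Observed and screened parameters.* Take a path $\pi$ from $Y$ to $X$ in $G^*$ with the fewest colliders, and let $\mathbf Z=\mathbf E\setminus\{X\}$.

If $Y\in\mathbf U$, put $W=Y$. Otherwise, let $W$ be the first member of $\mathbf U$ on $\pi$ that has an outgoing edge on $\pi$. It exists for observed $X$ because the last edge enters $X$, and for screened $X$ because $\pi$ is not a path of $H$. Cut $\pi$ at $W$ and append the edge $W\to X$. This adds no collider, so we may take the result as $\pi$. By Lemma A.1(i), no tail contains an unobserved parent of $X$.

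If $X$ is screened, also choose a directed path $\sigma$ from $X$ to $\mathbf E$ in $G^*$. It lies in $H$ and avoids $\mathbf U$, by acyclicity. We claim that it meets the skeleton only at $X$. If $Y\in\mathbf U$, the skeleton is the edge $Y\to X$, and the claim is clear. Otherwise the skeleton without $W$ and $X$ is connected in $H$ and contains $Y$. A second meeting point would then connect $X$ to $Y$ in $H$, contrary to screening.

Wire the skeleton except for $X$. When all tests succeed, all bits are equal, which leaves two cases: all ones and all zeros. Choose the values that encode the bits so that $\mathbf u$ holds in the all-ones case, and so that exactly one case has $Y=y$. If $Y\notin\mathbf U$, we may choose which one. In the all-zeros case $\mathbf u$ fails, because $W$ has its other value.

Let $X$ take $x$ and one other value, which is the observed value if that differs from $x$. Give them probabilities $\tau$ and $1-\tau$ in row $\mathbf u$, and $1/2$ each in all other rows. If $X$ is observed, let $x^*$ be its observed value. If $X$ is screened, let $x^*=x$ when $|\ln a|\ge|\ln b|$, and let $x^*$ be the other value otherwise. In the screened case, copy $X$ along $\sigma$ so that the end of $\sigma$ agrees with $\mathbf e$ exactly when $X=x^*$.

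The evidence now forces $X=x^*$ and the success of all tests. The change multiplies the probability of the all-ones case by $a$ if $x^*=x$, and by $b$ otherwise. It leaves the all-zeros case alone. The claimed bound is therefore attained exactly. Finally, $\pi$ has a source other than $X$, and its prior can be set to give any $q$.

*Exposed parameters.* Take a path $\pi$ from $X$ to $Y$ in $H$ with the fewest colliders, and let $\mathbf Z=\mathbf E\cup\mathbf U$. Note that $X$ is a source of $\pi$. We let $x$ and $y$ encode the bit 1.

Suppose first that $\pi$ has no collider, so that it is directed. Take a directed path from $X$ to some $F\in\mathbf E$ in $G^*$, and keep the part from its last node on $\pi$ onwards. Copy the bit of $X$ along $\pi$ and along this part. Let $F$ agree with $\mathbf e$ with probability $\lambda_1$ or $\lambda_0$, according to the bit. Make the other variables constant, in agreement with $\mathbf e$ and $\mathbf u$. Then
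$$O=\frac{\tau\lambda_1}{(1-\tau)\lambda_0}.$$
Hence $O'/O=a/b$, and $\lambda_1/\lambda_0$ can be set to give any $q$.

Suppose now that $\pi$ has colliders, and let $C$ be the first. It is a descendant of $X$, so its tail ends in $\mathbf E\setminus\mathbf U$. The other tails may end at unobserved parents of $X$, so the evidence need not enforce their tests. We wire the skeleton with three modifications:

- Each of the $m\ge1$ sources other than $X$ draws 1 with probability $\epsilon$.
- The variable $X$ draws 1 with probability $\tau$ in row $\mathbf u$, and never in other rows.
- The test at $C$ succeeds always on bits $(1,1)$, with probability $\lambda$ on $(0,0)$, and never otherwise.

If $X=x$ and $\mathbf e$ holds, then $\mathbf u$ holds too, so every test has succeeded and all bits are 1. This event has probability $\tau\epsilon^m$. Every other way of producing $\mathbf e$ uses the entry $\lambda$. Therefore
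$$Pr(y,\mathbf e)=\tau\epsilon^m+\lambda r_1,\qquad Pr(\overline y,\mathbf e)=\lambda r_0,$$
where $r_0$ and $r_1$ do not depend on $\lambda$. The bit of $Y$ comes from a source other than $X$, so $r_1\le\epsilon$. If those $m$ sources all draw 0, then all tests other than the one at $C$ succeed, and $\mathbf u$ holds. Hence $|r_0-(1-\tau)|\le m\epsilon$.

Evaluate $r_0$ and $r_1$ at $\tau=p$, and put
$$\lambda=\frac{p\,\epsilon^m}{r_0\,q/(1-q)-r_1}.$$
For small $\epsilon$ this lies in $(0,1)$ and makes the query exactly $q$. As $\epsilon\to0$, the ratio $\lambda/\epsilon^m$ has a positive limit, and so $O'/O\to a/b$.

In both cases, letting $y$ encode 0 and using $1-q$ in place of $q$ gives the ratio $b/a$. ∎

**Theorem 4.1**

Delete the edges leaving $\mathbf E$. Parents and ancestors refer to the resulting graph. Call the observed or chosen value of each variable 1, and call one other value 0. For $F\in\mathbf E$, let $\mathbf A_F$ be the set of its proper ancestors, and let $\mathbf A=\bigcup_F\mathbf A_F$. A *block* is a connected component of the subgraph on $\mathbf A\cup\mathbf E$.

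For $V\in\mathbf A$, let $c_V\ge1$ be the number of sets $\mathbf A_F$ containing $V$. For all other variables let $c_V=1$. The *active* row of $V$ is the one compatible with $\mathbf e$ in which all its parents are 1. In this row, $V=1$ has probability
$$\tau_V=t_V\,\epsilon^{c_V},$$
for positive constants $t_V$ chosen below. In the other rows compatible with $\mathbf e$, an unobserved variable is always 0, and an observed variable $F$ is 1 with probability $\epsilon^{1+|\mathbf A_F|}$. The change raises the log-odds of each $\tau_V$ by $\delta_V$. As $\epsilon\to0$, this multiplies $t_V$ by $e^{\delta_V}(1+o(1))$.

Consider an instantiation of $\mathbf A$, and let $\mathbf T$ be its set of ones. It is possible only if $\mathbf T$ is closed under taking parents. In that case, $F$ uses its active row exactly when $\mathbf A_F\subseteq\mathbf T$. The joint probability of the instantiation and $\mathbf e$ is then of exact order $\epsilon^k$, where
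$$k=\sum_F|\mathbf A_F\cap\mathbf T|+|\mathbf E|+\sum_{F:\,\mathbf A_F\not\subseteq\mathbf T}|\mathbf A_F|
=\sum_F(1+|\mathbf A_F|)+\sum_{F:\,\mathbf A_F\not\subseteq\mathbf T}|\mathbf A_F\cap\mathbf T|.$$
This exponent is smallest exactly when each $\mathbf A_F$ is contained in $\mathbf T$ or disjoint from it. Equivalently, the unobserved variables of each block are all 1 or all 0.

The blocks are independent given $\mathbf e$. Comparing leading coefficients, the limiting odds of all ones against all zeros in a block $K$ with unobserved variables are
$$t_K=\prod_{V\in K}t_V.$$
After the change they are $t_Ke^{\delta_K}$, where $\delta_K=\sum_{V\in K}\delta_V$.

If $Y\in\mathbf A$, then $\mathbf R(Y)$ is its block $K$, and the log-odds change tends to $\delta_K$, as required. The convergence is uniform when the $t_V$ range over compact subsets of $(0,\infty)$. By the intermediate value theorem, we can therefore adjust one $t_V$ in $K$ to give any prescribed $Pr(y\mid\mathbf e)$.

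If $Y\notin\mathbf A$, let $\mathbf B$ consist of $Y$ and its ancestors outside $\mathbf A$. Then $\mathbf R(Y)$ consists of $\mathbf B$ and the blocks containing a parent of a member of $\mathbf B$. With $K$ ranging over these blocks,
$$Pr(y\mid\mathbf e)=(1+o(1))\prod_{V\in\mathbf B}\tau_V\prod_K\frac{t_K}{1+t_K}.$$
This tends to 0, so the log-odds change tends to
$$\sum_{X\in\mathbf R(Y)}\delta_X-\sum_K\ln\frac{1+t_Ke^{\delta_K}}{1+t_K}.$$
Choose the $t_V$ so small that the last sum is below $\eta/2$ for every $Y$, and then choose $\epsilon$ small. ∎

**Theorem 4.2**

We divide $\mathbf R$ into levels, and arrange that $y$ forces the even levels to be all ones while $\overline y$ forces the odd levels to be all ones. Variables outside $\mathbf R$ are constant, in agreement with $\mathbf e$. Parents and ancestors refer to $G^*$.

*Levels.* Let $F_0$ be an observed descendant of $Y$ if there is one, and let $F_0=Y$ otherwise. The *terminals* are $F_0$ and the observed variables of $\mathbf R$. They have no children, and every variable of $\mathbf R$ has a directed path to one of them.

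Let $L_0$ consist of $F_0$ and its ancestors. Let $L_{i+1}$ consist of the unplaced terminals that have an ancestor in $L_i$, together with their unplaced ancestors. Each union $L_0\cup\dots\cup L_i$ is closed under taking parents, so levels never decrease along an edge. A child of a variable in $L_i$ leads to some terminal, and that terminal is placed by step $i+1$. Hence every edge stays in its level or goes to the next one. Since $\mathbf R$ is connected, it is covered by levels $L_0,\dots,L_k$. The definition also gives two facts, in which paths may have length zero:

1. Every variable of $L_i$ has a directed path within $L_i$ to a terminal.
2. For $i\ge1$, every terminal of $L_i$ is reached by a directed path within $L_i$ from a variable with a parent in $L_{i-1}$.

*Tables.* Call $y$ and the observed values 1. The *active* row of $V\in L_i$ is the one compatible with $\mathbf e$ in which its parents in $L_i$ are 1 and its parents in $L_{i-1}$ are 0. In this row, $V=1$ has probability $\tau_V$. In the other rows, an unobserved variable is always 0, and an observed variable is 1 with probability $\epsilon^{w_i}$, where $w_i=(|\mathbf R|+1)^{k-i}$. Note that
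$$w_i>\sum_{j>i}|L_j|\,w_j.\tag{6}$$

Consider an instantiation of positive probability that agrees with $\mathbf e$. An observed terminal is *on* if it uses its active row. If $F_0=Y$, it is on when $Y=1$. A level is on if all its terminals are.

By the first fact, $L_i$ is on exactly when its unobserved variables are all 1 and every variable of $L_{i-1}$ with a child in $L_i$ is 0. By the second fact, if $L_i$ is on, then every terminal of $L_{i+1}$ is off. If $Y=0$, then $F_0$ is off. The probability of the instantiation contains a factor $\epsilon^{w_i}$ for each observed terminal of $L_i$ that is off, and no other factor involving $\epsilon$.

*Leading terms.* Among instantiations with $Y=1$, the exponent of $\epsilon$ is smallest exactly when all even levels are on. Such instantiations exist: set the unobserved variables to 1 in even levels and 0 in odd levels. They all have the same exponent, since all their odd terminals are off. Now take any other instantiation with $Y=1$, and let $L_i$ be its first even level that is not on. Its earlier levels contribute the same exponent, and $L_i$ contributes at least $w_i$ more. By Inequality 6, the later levels cannot make up for this. In the same way, among instantiations with $Y=0$, the exponent is smallest exactly when all odd levels are on.

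For $i\ge1$, let $g_i$ be the probability that all variables of $L_i$ with a child in $L_{i+1}$ are 0, when the unobserved variables of $L_{i-1}$ are set to 1. Let $g_0$ be the probability that $Y$ and all variables of $L_0$ with a child in $L_1$ are 0. As polynomials in $\epsilon$, the probabilities $Pr(y,\mathbf e)$ and $Pr(\overline y,\mathbf e)$ then have leading coefficients
$$N_1=\prod_{i\text{ even}}\ \prod_{V\in L_i}\tau_V\ \prod_{i\text{ odd}}g_i,\qquad
N_0=\prod_{i\text{ odd}}\ \prod_{V\in L_i}\tau_V\ \prod_{i\text{ even}}g_i.$$

Each $g_i$ is positive and depends only on the parameters of $L_i$. Once $L_{i-1}$ is fixed, the unobserved variables of $L_i$ are nondecreasing functions of independent coins with biases $\tau_V$. So $g_i$ is nonincreasing in each $\tau_V$.

All coefficients are polynomials in the $\tau_V$, so we may differentiate and then let $\epsilon\to0$:
$$s_V\ \to\ (1-\tau_V)\,\frac{\partial\ln(N_1/N_0)}{\partial\ln\tau_V}.$$
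This limit is at least $1-\tau_V$ on even levels and at most $-(1-\tau_V)$ on odd levels. Taking $\tau_V=p_V$ and $\epsilon$ small proves the first claim.

*Prescribing the query.* Suppose that $F_0$ is observed. The probability $Pr(y,\mathbf e)$ is $\tau_Y$ times a polynomial free of $\tau_Y$, and $N_0$ is positive for $\tau_Y\in[0,1/2]$. The convergence above is therefore uniform in $\tau_Y\in(0,1/2]$. By Inequality 6 with $i=0$, the odds tend to infinity as $\epsilon\to0$ for each fixed $\tau_Y>0$. For fixed $\epsilon$, they tend to 0 with $\tau_Y$. So for small $\epsilon$, some $\tau_Y<\min\{\eta/2,1/2\}$ gives the prescribed query, and then $|s_Y|\ge1-\eta$. ∎

**Theorem 4.3**

Let $\Gamma$ be a graph on vertices $1,\dots,n$ with maximum degree three, and let $\iota$ be the size of its largest independent set. Approximating $\iota$ within some constant factor above one is NP-hard [1].

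Build $G$ from a root $Y$ and three binary variables for each vertex $v$:

- a root $W_v$;
- a variable $X_v$, whose parents are $W_v$ and the $X_{v'}$ for neighbors $v'<v$;
- an observed variable $F_v$, whose parents are $Y$, $W_v$ and $X_v$.

Take $Y$ binary and $\mathbf S=\{X_1,\dots,X_n\}$. We show that $B(\mathbf S)=(n+\iota)/2$. Since $\iota\ge n/4$, a relative error $\gamma$ in $B(\mathbf S)$ gives a relative error of at most $5\gamma$ in $\iota$, and the theorem follows.

For the upper bound, take any network and any parameters $\theta_{x_v|\mathbf u_v}=1/2$. Let $T_v$ equal $1/2$ on instantiations containing $x_v,\mathbf u_v$, equal $-1/2$ on those containing $\overline{x_v},\mathbf u_v$, and equal 0 elsewhere. Draw $\omega$ given $y,\mathbf e$ and $\omega'$ given $\overline y,\mathbf e$. By Equation 3,
$$\sum_v|s_{X_v}|\le\mathbb E\sum_v|T_v(\omega)-T_v(\omega')|.$$
A term on the right is at most $1/2$ unless $\omega$ and $\omega'$ both contain $\mathbf u_v$ and differ at $X_v$, in which case it is 1. The vertices where this happens form an independent set. Indeed, for neighbors $v'<v$, the condition at $v$ requires agreement at $X_{v'}$, and the condition at $v'$ requires disagreement. The sum is thus at most $(n+\iota)/2$.

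For the lower bound, take an independent set $I$ of size $\iota$. Let $\omega$ have $Y=y$ and $W_v=X_v=1$ for all $v$. Let $\omega'$ have $Y=\overline y$, with $(W_v,X_v)=(1,0)$ for $v\in I$ and $(W_v,X_v)=(0,1)$ for $v\notin I$. Let $F_v$ take its observed value exactly when its parents agree with $\omega$ or with $\omega'$, and set all other parameters to $1/2$. Given $\mathbf e$, only $\omega$ and $\omega'$ are possible.

Choose the parameter for $X_v=1$ in the row where all parents are 1. The instantiation $\omega$ always uses this row. For $v\in I$, so does $\omega'$, with $X_v=0$, and hence $s_{X_v}=1$. For $v\notin I$, the instantiation $\omega'$ uses another row, and hence $s_{X_v}=1/2$. The total is $(n+\iota)/2$. ∎
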